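# Scalable Supervisory Control of Multi-Agent Discrete-Event Systems: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Cai and Li construct a supervisor for groups of similar agents from a relabeled model of a few agents per group. Their main theorem (arXiv:1704.08858, Theorem 1) states that, under a controllability condition, the controlled behavior lies between those of two monolithic supervisors. We show that each of the two inclusions can fail under the stated hypotheses, so the theorem cannot be proved at its printed strength. With three additional assumptions we obtain its whole conclusion, and a nonblocking closed loop, by applying one elementary lemma twice. A counting argument verifies these assumptions and the controllability condition whenever the agents are copies of templates in which the initial state is marked and has no uncontrollable event, and only selfloops share labels.

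## I. INTRODUCTION

Factories and warehouses often contain many interchangeable machines or robots. The monolithic supervisor [2] for such a system may grow exponentially with the number of agents, and it must be recomputed when that number changes. Liu, Cai and Li [1] proposed to keep a few agents from each group, erase their identities by a *relabeling map*, and use the supervisor of this small model for the whole system. Their Theorem 1 states that, under a controllability condition, the result allows at least the optimal behavior with one agent per group, and at most the optimal behavior of the full plant.

In this paper we seek a simpler proof of that theorem. **As printed the theorem is false, and what we prove is a corrected version with additional assumptions.** The supervisor and the conclusion are unchanged. Throughout, [1] means the arXiv text.

We make three contributions. First, we derive both inclusions from a single lemma of a few lines, under three extra assumptions that replace three unjustified steps in [1]. The argument in [1] treats the inclusions separately and rests on four lemmas (its Lemmas 1, 2, 5 and 6); we cite none of them in our proofs. Second, we verify all the required conditions for agents that are copies of their template, provided that its initial state is marked and has no uncontrollable event, and that only selfloops share labels. Third, we give counterexamples to the printed theorem, and identify cases in which each extra assumption is necessary.

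The ingredients are classical. Two of our assumptions are variants of the observer property [3] and of local control consistency [4] from hierarchical control. The lemma matches continuations in one direction and uncontrollable events in the other, in the manner of partial bisimulation [5], [6]. Counting identical processes by local state is also standard [7].

The closest work, apart from [1], is that of Jiao, Gan, Xiao and Wonham, who study arrays of machines and buffers by relabeling [8] and by counting machines in each state [9]. Liu, Komenda and Li [10] extend [1] to partial observation. They note that an observer property has already been adapted to relabeling to handle blocking, but they treat only prefix-closed languages. Masopust [11] refutes a condition proposed for maximal permissiveness in that setting. Our counterexamples, by contrast, concern full observation. We know of no earlier counterexample to the theorem of [1].

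Section II states the problem, Section III proves the corrected theorem, Section IV gives the counterexamples, and Section V concludes.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Preliminaries

A *generator* $\mathbf A$ is a deterministic finite automaton with a partial transition function. It has closed behavior $L(\mathbf A)$ and marked behavior $L_m(\mathbf A)$. Write $\overline K$ for the prefix closure of a language $K$. Then $\mathbf A$ is *nonblocking* if $\overline{L_m(\mathbf A)}=L(\mathbf A)$.

Each event is controllable or uncontrollable. A language $K$ is *controllable* with respect to $L$ if $s\sigma\in\overline K$ whenever $s\in\overline K$, $\sigma$ is uncontrollable and $s\sigma\in L$. Unions of controllable languages are controllable. Hence $E\cap L_m(\mathbf A)$ has a largest sublanguage that is controllable with respect to $L(\mathbf A)$, denoted $\sup\mathcal C(E,\mathbf A)$.

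A *relabeling map* is a surjection $R:\Sigma\to T$ between disjoint alphabets, such that $R(\sigma)$ is controllable exactly when $\sigma$ is. Let $T_u$ be the set of uncontrollable labels. The map acts on strings letter by letter. We write $r\sim s$ if $r$ and $s$ have the same relabeling, where a string over $T$ counts as its own relabeling.

The generator $R(\mathbf A)$ is obtained by relabeling transitions and determinizing. Its behaviors are $R(L(\mathbf A))$ and $R(L_m(\mathbf A))$. For $\mathbf B$ over $T$, the generator $R^{-1}(\mathbf B)$ has the states of $\mathbf B$ and reads each $\sigma$ as $R(\sigma)$. Its behaviors are $R^{-1}(L(\mathbf B))$ and $R^{-1}(L_m(\mathbf B))$.

### B. Problem Formulation

There are $l>1$ groups. Group $i$ consists of agents $\mathbf G_{ij}$ over alphabets $\Sigma_{ij}$, $1\le j\le n_i$, with a common *template* $\mathbf H_i=R(\mathbf G_{ij})$. For $m=(m_1,\dots,m_l)$, let $\mathbf G^m$ be the synchronous product of the first $m_i$ agents of every group $i$. The plant is $\mathbf G=\mathbf G^n$, and $\mathbf G^1$ has one agent per group.

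For a specification $E\subseteq\Sigma^*$, the two monolithic supervisors satisfy
$$L_m(\mathbf{SUP})=\sup\mathcal C(E,\mathbf G),\qquad L_m(\mathbf{SUP1})=\sup\mathcal C(E,\mathbf G^1).$$
The assumptions of [1] are as follows.

- **(A1)** The agents are nonblocking and have pairwise disjoint alphabets.
- **(A2)** The templates have pairwise disjoint alphabets.
- **(A3)** $E=L_m(\mathbf E)$ for a nonblocking generator with $R^{-1}(R(\mathbf E))=\mathbf E$. In particular, $R^{-1}(R(E))=E$.
- **(A4)** $L_m(\mathbf{SUP1})\neq\emptyset$.

The Scalable Supervisory Control Synthesis Problem (SSCSP) asks for a nonblocking generator $\mathbf{SSUP}$ with two properties. It must be *scalable*: for fixed $R(E)$, its state count and synthesis do not depend on the $n_i$. It must also satisfy
$$L_m(\mathbf{SUP1})\ \subseteq\ L_m(\mathbf{SSUP})\cap L_m(\mathbf G)\ \subseteq\ L_m(\mathbf{SUP}).\tag{1}$$
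We call these inclusions the *lower bound* and the *upper bound*.

## III. SCALABLE SUPERVISORY CONTROL

Fix $k=(k_1,\dots,k_l)$ with $1\le k_i\le n_i$. The construction of [1] has four steps.

- **(P1)** Form $\mathbf M=\|_i\,R(\mathbf G_{i1}\|\cdots\|\mathbf G_{ik_i})$.
- **(P2)** Put $F=R(E)$.
- **(P3)** Take a nonblocking $\mathbf{RSUP}$ with $L_m(\mathbf{RSUP})=\sup\mathcal C(F,\mathbf M)$.
- **(P4)** Put $\mathbf{SSUP}=R^{-1}(\mathbf{RSUP})$.

In [1], step (P3) is printed with $\mathbf H$, the product of the templates, but its Fig. 3 and its proof of Theorem 1 use $\mathbf M$. The two coincide when all $k_i=1$.

By (A1) and (A2), the products defining $\mathbf G^m$ and $\mathbf M$ are shuffles. A letter-to-letter map commutes with shuffling, so
$$L(\mathbf M)=R(L(\mathbf G^k)),\qquad L_m(\mathbf M)=R(L_m(\mathbf G^k)).\tag{2}$$
Each $\mathbf G^m$ is nonblocking, since its agents can move to marked states one after another. By (2), $\mathbf M$ is nonblocking too.

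Theorem 1 of [1] claims that $\mathbf{SSUP}$ solves SSCSP under (A1)–(A4) and the following condition.

- **(C)** $L_m(\mathbf M)$ is controllable with respect to $R(L(\mathbf G))$.

Section IV refutes this claim. We add three assumptions, none of which involves $E$.

- **(B1)** If $s\in L(\mathbf G)$ and $R(s)w\in L_m(\mathbf M)$, then $sy\in L_m(\mathbf G)$ for some $y$ with $R(y)=w$.
- **(B2)** Every agent $\mathbf G_{ij}$ with $j\ge2$ has a marked initial state.
- **(B3)** If $r\in L(\mathbf G^1)$, $\tau\in T_u$ and $R(r)\tau\in L(\mathbf M)$, then $r\sigma\in L(\mathbf G^1)$ for some $\sigma$ with $R(\sigma)=\tau$.

The proof of Lemma 6 in [1] asserts (B1) by an appeal to symmetry. Assumption (B2) gives
$$L_m(\mathbf G^1)\subseteq L_m(\mathbf G^k)\subseteq L_m(\mathbf G),\tag{3}$$
whose outer inclusion is taken for granted in [1]. Assumption (B3) replaces the assertion there that $R(L_m(\mathbf{SUP1}))=L_m(\mathbf{RSUP})$.

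**Theorem 1.** *Suppose that (A1)–(A3) and (C) hold.*

*(i) $\mathbf{SSUP}$ is nonblocking and scalable, $L_m(\mathbf{SSUP})\subseteq E$, and $L(\mathbf{SSUP})\cap L(\mathbf G)$ is controllable with respect to $L(\mathbf G)$.*

*(ii) If (B1) also holds, then the closed loop $\mathbf{SSUP}\|\mathbf G$ is nonblocking and the upper bound holds.*

*(iii) If (B2) and (B3) also hold, then the lower bound holds.*

*In particular, $\mathbf{SSUP}$ solves SSCSP when (B1)–(B3) are added.*

Part (i) needs nothing beyond the hypotheses of [1]. Conditions (C) and (B1) mention the full plant, but they can often be read off the templates.

**Proposition 1.** *Suppose that (A1) and (A2) hold, and that in every group:*

- **(S1)** *each agent is a copy of $\mathbf H_i$, that is, $R$ is one-to-one on each $\Sigma_{ij}$;*
- **(S2)** *the initial state of $\mathbf H_i$ is marked, and no uncontrollable event is defined there;*
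- **(S3)** *two distinct transitions of $\mathbf H_i$ have the same label only if both are selfloops.*

*Then (C) and (B1)–(B3) hold for all $1\le k_i\le n_i$.*

*Proof.* Conditions (S1) and (S2) give (B2), and hence (3).

Let $r,s\in L(\mathbf G)$ with $r\sim s$. Count the agents of each group in each template state. By (S3), the change that an event makes to these counts depends only on its label, so $r$ and $s$ produce the same counts. We can therefore match the agents bijectively within each group, so that each agent's state after $r$ is its partner's state after $s$. Letting each partner copy that agent's moves, we obtain:

$(\ast)$ If $rx\in L(\mathbf G)$, then $sy\in L(\mathbf G)$ for some $y\sim x$, with $sy$ marked if $rx$ is.

For (B1), let $s\in L(\mathbf G)$ and $R(s)w\in L_m(\mathbf M)$. By (2) and (3), there is $rx\in L_m(\mathbf G)$ with $r\sim s$ and $R(x)=w$. Now apply $(\ast)$.

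For (B3) and (C), let $r\in L(\mathbf G^m)$, $\tau\in T_u$ and $R(r)\tau\in R(L(\mathbf G))$. Some $s\sim r$ can be followed in $\mathbf G$ by an event labeled $\tau$. By $(\ast)$ with $r$ and $s$ exchanged, $r\sigma\in L(\mathbf G)$ for some $\sigma$ labeled $\tau$. After $r$, the agents outside $\mathbf G^m$ are still in their initial states, so by (S2) the event $\sigma$ is not theirs. Thus $r\sigma\in L(\mathbf G^m)$.

Taking $m=1$ gives (B3), because $L(\mathbf M)\subseteq R(L(\mathbf G))$. Taking $m=k$ and using (2) gives $L(\mathbf M)T_u\cap R(L(\mathbf G))\subseteq L(\mathbf M)$. This is (C), because $\mathbf M$ is nonblocking. $\square$

Theorem 1 follows from one lemma, which carries a controllable language from one generator to another.

**Lemma 1.** *Let $\mathbf A$ and $\mathbf B$ be generators, each over $T$ or a subset of $\Sigma$. Let $K\subseteq L_m(\mathbf A)$ be controllable with respect to $L(\mathbf A)$, and put*
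$$K'=\{s\in L_m(\mathbf B)\mid s\sim r\text{ for some }r\in K\},$$
$$D=\{s\in L(\mathbf B)\mid s\sim r\text{ for some }r\in\overline K\}.$$
*Consider two properties, each required for all $r\in L(\mathbf A)$ and $s\in L(\mathbf B)$ with $r\sim s$:*

- **(U)** *if $\sigma$ is uncontrollable and $s\sigma\in L(\mathbf B)$, then $r\rho\in L(\mathbf A)$ for some $\rho\sim\sigma$;*
- **(N)** *if $rx\in L_m(\mathbf A)$, then $sy\in L_m(\mathbf B)$ for some $y\sim x$.*

*Under (U), $D$ is controllable with respect to $L(\mathbf B)$. Under (N), $\overline{K'}=D$. Under both, therefore, $K'$ is controllable with respect to $L(\mathbf B)$.*

*Proof.* Since $\sim$ compares strings letter by letter, $D$ is prefix-closed. It contains $K'$, and hence $\overline{K'}$. Let $s\in D$, say $s\sim r\in\overline K$.

Suppose that $s\sigma\in L(\mathbf B)$ with $\sigma$ uncontrollable. The event $\rho$ given by (U) is uncontrollable, so $r\rho\in\overline K$, and thus $s\sigma\in D$.

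Choose $x$ with $rx\in K$. The string $y$ given by (N) satisfies $sy\in K'$, and thus $s\in\overline{K'}$. $\square$

*Proof of Theorem 1.* (i) Steps (P1)–(P3) use only $F$ and the first $k_i$ agents of each group. Step (P4) keeps the states and the underlying graph of $\mathbf{RSUP}$. So $\mathbf{SSUP}$ is scalable and nonblocking. By (A3), $L_m(\mathbf{SSUP})\subseteq R^{-1}(F)=E$.

Apply Lemma 1 to $(\mathbf A,\mathbf B)=(\mathbf M,\mathbf G)$ and $K=L_m(\mathbf{RSUP})$. Then
$$K'=L_m(\mathbf{SSUP})\cap L_m(\mathbf G),\qquad D=L(\mathbf{SSUP})\cap L(\mathbf G).$$
Here (U) is (C), so $D$ is controllable.

(ii) For the same pair, (N) is (B1). Hence $\overline{K'}=D$, which says that the closed loop is nonblocking. Moreover $K'$ is a controllable sublanguage of $E\cap L_m(\mathbf G)$, so $K'\subseteq L_m(\mathbf{SUP})$.

(iii) Apply Lemma 1 to $(\mathbf A,\mathbf B)=(\mathbf G^1,\mathbf M)$ and $K=L_m(\mathbf{SUP1})$. Here (U) is (B3). By (2) and (3), $R(L_m(\mathbf G^1))\subseteq L_m(\mathbf M)$, which gives both (N) and $K'=R(K)$. So $R(K)$ is a controllable sublanguage of $F\cap L_m(\mathbf M)$, and therefore $R(K)\subseteq L_m(\mathbf{RSUP})$. This means $K\subseteq L_m(\mathbf{SSUP})$. Finally, $K\subseteq L_m(\mathbf G)$ by (3). $\square$

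The use of (C) in part (i) is the same as in [1]. Combining Theorem 1 with Proposition 1 gives a statement that needs no test on the full plant.

**Corollary 1.** *Under (A1)–(A3) and (S1)–(S3), $\mathbf{SSUP}$ solves SSCSP with a nonblocking closed loop, for all $n_i\ge k_i$.*

Conditions (S1)–(S3) hold for identical machines that leave a marked idle state by a controllable event and return by distinct uncontrollable ones. The small factory, transfer line and mutual exclusion examples of [1] use agents of this kind.

*Remark 1.* If all agent states are marked and $E$ is prefix-closed, then $L_m(\mathbf{RSUP})$ is prefix-closed. Thus $K'=D$ in part (i), and the upper bound holds without (B1).

The extra assumptions cannot be avoided, in the following senses. The proof is in the Appendix.

**Proposition 2.** *Suppose that (A1) and (A2) hold. Call $E$ admissible if it satisfies (A3) and (A4).*

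*(i) Let all events be controllable and all initial states be marked. If the closed loop is nonblocking for every admissible $E$, then (B1) holds.*

*(ii) If the lower bound holds for some admissible $E$, then (B2) holds.*

*(iii) Let (S1) hold. If the lower bound holds for every admissible $E$, then (B3) holds.*

## IV. ILLUSTRATING EXAMPLES

Both examples satisfy every hypothesis of Theorem 1 in [1]. There are two groups, and all agents are copies of their templates. The second group is present only because $l>1$ is required: $\mathbf H_2$ is a single marked state with a selfloop $c$, and $k_2=1$.

The first group has any number $n_1\ge2$ of agents, and a subscript $j$ denotes an event of its $j$th agent. The only uncontrollable label is $u$. The specification is $E=R^{-1}(F)$ for a nonempty regular language $F$. Thus (A1)–(A3) hold.

### A. Failure of the Upper Bound

Let $\mathbf H_1$ be
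$$0\xrightarrow{\ b\ }1\xrightarrow{\ u\ }2\xrightarrow{\ a\ }3,$$
with a selfloop $b$ at state 1 and selfloops $u$ at states 2 and 3. The initial state is 0, and every state except 2 is marked. Take $k_1=1$, and let $F$ consist of the strings with at most one $a$.

To check (C), let $t\in L(\mathbf M)$ and $tu\in R(L(\mathbf G))$. No agent executes $u$ before $b$, so $t$ contains $b$. After $t$, the template $\mathbf H_1$ is therefore in state 1, 2 or 3, and $u$ is defined at each of them.

Since $L_m(\mathbf M)\subseteq F$, we have $L_m(\mathbf{RSUP})=L_m(\mathbf M)$. Likewise $L_m(\mathbf{SUP1})=L_m(\mathbf G^1)$, so (A4) holds. As $bb\in L_m(\mathbf M)$ and states 0 and 1 are marked,
$$b_1b_2\in L_m(\mathbf{SSUP})\cap L_m(\mathbf G).$$

Suppose that $b_1b_2\in L_m(\mathbf{SUP})$. By controllability, $b_1b_2u_1u_2$ then has an extension in $E\cap L_m(\mathbf G)$. But this string leaves two agents in state 2, so every marked extension contains both $a_1$ and $a_2$, and lies outside $E$. Hence the upper bound fails.

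The closed loop also reaches $b_1b_2u_1u_2$ and blocks there, which refutes Lemma 6 of [1]. The supervisor sees only $bbuu$, and cannot tell whether one agent or two are in state 2.

A variant is stronger still. Delete state 0 and make state 1 initial. Then $u$ is defined everywhere, so (C) holds, and $L_m(\mathbf{SUP1})=L_m(\mathbf G^1)\neq\emptyset$. The uncontrollable string $u_1u_2$ now forces $L_m(\mathbf{SUP})=\emptyset$. Thus no supervisor satisfies (1), and changing the construction cannot rescue the printed theorem.

### B. Failure of the Lower Bound

Let $L(\mathbf H_1)=L_m(\mathbf H_1)=a^*\cup u^*$ and $k_1=2$. One agent can supply every $a$ and another every $u$, so $L_m(\mathbf M)=\{a,u,c\}^*$ and (C) holds.

Let $F$ consist of the strings that do not contain both $a$ and $u$. A single agent never violates this requirement. So $L_m(\mathbf{SUP1})=L_m(\mathbf G^1)$, which contains $a_1$, and (A4) holds.

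However, $au\in L(\mathbf M)\setminus\overline F$, so $a\notin L_m(\mathbf{RSUP})$. Hence $a_1\notin L_m(\mathbf{SSUP})$, and the lower bound fails.

## V. CONCLUSIONS

The hypotheses of [1] yield a scalable supervisor that respects the specification and disables no uncontrollable event, but they imply neither inclusion in (1). With (B1)–(B3) added, both inclusions follow by carrying controllable languages from $\mathbf G^1$ to $\mathbf M$ and from $\mathbf M$ to $\mathbf G$. The template conditions (S1)–(S3) guarantee (C) and (B1)–(B3) for all $n_i\ge k_i$. They are only sufficient, and we leave open an exact template-level test for (B1).

## APPENDIX

*Proof of Proposition 2.* (i) Let $s\in L(\mathbf G)$ and $R(s)w\in L_m(\mathbf M)$. If $s$ is the empty string $\varepsilon$, then (2) and (3) provide $y$. Otherwise take $F=\{\varepsilon,R(s)w\}$ and $E=R^{-1}(F)$. Then $\varepsilon\in L_m(\mathbf{SUP1})$, so $E$ is admissible, and $L_m(\mathbf{RSUP})=F$. The closed loop generates $s$, so there is $y$ with $sy\in L_m(\mathbf G)$ and $R(sy)\in F$. Since $s\neq\varepsilon$, we get $R(y)=w$.

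(ii) Take any string of $L_m(\mathbf{SUP1})$. It leaves every agent with $j\ge2$ in its initial state, and by the lower bound it is marked in $\mathbf G$.

(iii) Take $F=R(L_m(\mathbf G^1))$ and $E=R^{-1}(F)$. As $\mathbf G^1$ is nonblocking, $L_m(\mathbf{SUP1})=L_m(\mathbf G^1)\ne\emptyset$ and $\overline F=R(L(\mathbf G^1))$. The lower bound gives $F\subseteq L_m(\mathbf{RSUP})\subseteq F$, so $F$ is controllable with respect to $L(\mathbf M)$. For $r$ and $\tau$ as in (B3), it follows that $R(r)\tau=R(r'\sigma)$ for some $r'\sigma\in L(\mathbf G^1)$. By (S1) and (A2), $R$ is one-to-one on the events of $\mathbf G^1$, so $r'=r$. $\square$

## REFERENCES

[1] Y. Liu, K. Cai, and Z. Li, "On scalable supervisory control of multi-agent discrete-event systems," arXiv:1704.08858.

[2] W. M. Wonham and K. Cai, *Supervisory Control of Discrete-Event Systems*. Springer, 2019.

[3] K. C. Wong and W. M. Wonham, "Hierarchical control of discrete-event systems," *Discrete Event Dynamic Systems*, vol. 6, 1996.

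[4] K. Schmidt and C. Breindl, "On maximal permissiveness of hierarchical and modular supervisory control approaches for discrete event systems," in *Proc. WODES*, 2008.

[5] J. J. M. M. Rutten, "Coalgebra, concurrency, and control," CWI technical report, 1999.

[6] J. C. M. Baeten, D. A. van Beek, B. Luttik, J. Markovski, and J. E. Rooda, "A process-theoretic approach to supervisory control theory," in *Proc. American Control Conference*, 2011.

[7] S. M. German and A. P. Sistla, "Reasoning about systems with many processes," *Journal of the ACM*, vol. 39, 1992.

[8] T. Jiao, Y. Gan, G. Xiao, and W. M. Wonham, "Exploiting symmetry of discrete-event systems by relabeling and reconfiguration," *IEEE Transactions on Systems, Man, and Cybernetics: Systems*, vol. 50, 2020.

[9] T. Jiao, Y. Gan, G. Xiao, and W. M. Wonham, "Exploiting symmetry of state tree structures for discrete-event systems with parallel components," in *Proc. WODES*, 2016.

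[10] Y. Liu, J. Komenda, and Z. Li, "Supervisory control of multi-agent discrete-event systems with partial observation," arXiv:2103.10877, 2021.

[11] T. Masopust, "Deciding relabeling observation consistency in multi-agent discrete-event systems," arXiv:2608.18866, 2026.
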